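# A SHORT PROOF OF A CORRECTED HONG–WHITE THEOREM FOR ENTROPY MEASURES OF SERIAL DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Hong and White (2005, Theorem 3.1) state that their kernel entropy estimator of serial dependence, scaled by $nh$ and centered by a constant, is asymptotically normal for i.i.d. data. We give a short elementary proof of a corrected form of this theorem and show that a correction is unavoidable. We assume a positive, twice continuously differentiable density on $[0,1]$, uniformly bounded jackknife kernels, and a bandwidth with $h\to0$ and $nh^4\to\infty$. After an explicit random boundary term is subtracted and the ranges of integration in two constants are amended, normality holds jointly for any fixed number of distinct lags $j=o(n)$. Without the subtraction, no constant centering makes the statistic tight, so the theorem is false as printed. If also $nh^7\to0$ and $jh^6\to0$, the boundary term can be replaced by one computed from the data.

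KEYWORDS: Boundary kernel, degenerate $U$-statistic, entropy, method of moments, serial dependence.

## 1. INTRODUCTION

THE MUTUAL INFORMATION between $X_t$ and $X_{t-j}$ vanishes exactly when the two variables are independent, which makes it a natural index of serial dependence. Its kernel estimator is hard to analyze under independence, because the usual root-$n$ limit degenerates. Robinson (1991) obtained a normal limit by weighting the observations unequally. Granger and Lin (1994) studied the unweighted estimator by simulation. Hong and White (2005), henceforth HW, recognized that the unweighted estimator contains a degenerate $U$-statistic of order $(nh)^{-1}$, where $h$ is the bandwidth. Their main result, Theorem 3.1, asserts a normal limit on that scale for every lag $j=o(n)$, with independent limits at distinct fixed lags.

We know of no argument for this theorem other than HW's. It passes through six auxiliary theorems and twelve lemmas, some of which also serve their local power analysis. It further relies on uniform convergence rates for kernel estimators and on a martingale central limit theorem. This paper replaces that argument with three lemmas, proved from elementary moment bounds.

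The theorem cannot be proved exactly as printed, because it is false. A density estimate built from HW's boundary kernel need not have total mass one, and the fluctuation of the mass is of larger order than the $U$-statistic. The statement fails, for example, for uniform data with HW's quartic kernel, $j=1$, and $h=n^{-1/5}$. We prove the following instead, for i.i.d. data with a smooth positive density, $h\to0$, and $nh^4\to\infty$.

- HW's estimator has a normal limit at their rate, with independent limits across lags, once an explicit boundary term is subtracted. This covers their whole range of bandwidths and lags (Theorem 3.1).
- Under their condition $nh^7\to0$, an observable correction does the same job when $jh^6\to0$. It works for all $j=o(n)$ if the marginal densities are estimated from the paired observations (Theorem 3.2).
- Without a correction, the limit is normal on a strictly larger scale (Theorem 4.1).

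We add one hypothesis to HW's, namely that the boundary kernels are uniformly bounded. This is automatic for Lipschitz and for unimodal kernels. Some restriction is needed for HW's centering constant to be finite.

The second-order expansion of the logarithm and the cancellation of the smoothing biases are HW's ideas. Normal limits for degenerate $U$-statistics with varying kernels are usually obtained by martingale methods, following Hall (1984). We use moments and multigraphs, as Jammalamadaka and Janson (1986) did for independent observations. Counting clusters of dependent indices and bounding by spanning trees are standard devices; see Janson (1988) and Döring, Jansen, and Schubert (2022). Liu (2026) combines the same count with Stein's method for general dependent $U$-statistics. Azadkia and Dette (2026) find a leading-order boundary effect in a different kernel measure of dependence.

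Section 2 defines the estimator. Section 3 states the corrected theorem and explains the simplification. Section 4 shows that the printed statement fails, and Section 5 concludes. The proofs are collected in two appendices. Limits refer to $n\to\infty$, and $C$ is a finite constant, independent of $n$, that may change from line to line.

## 2. THE ENTROPY ESTIMATOR

We observe $X_1,\dots,X_n$ from a process $\{X_t\}_{t\in\mathbb Z}$ with values in $\mathbb I=[0,1]$. For a lag $j\ge1$, write $Z_{jt}=(X_t,X_{t-j})$ and $n_j=n-j$. Given the kernel $K_h$ defined in Section 3.1, the leave-one-out density estimates at the sample points are

$$
\hat g_t=\frac1{n-1}\sum_{\substack{1\le s\le n\\ s\ne t}}K_h(X_t,X_s),\qquad
\hat f_{jt}=\frac1{n_j-1}\sum_{\substack{j<s\le n\\ s\ne t}}K_h(X_t,X_s)K_h(X_{t-j},X_{s-j}).
$$

HW's estimator of the mutual information at lag $j$ is

$$
\hat{\mathcal I}_n(j)=\frac1{n_j}\sum_{t\in S_n(j)}\ln\frac{\hat f_{jt}}{\hat g_t\,\hat g_{t-j}},\tag{2.1}
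$$

where $S_n(j)$ consists of those $t\in\{j+1,\dots,n\}$ for which all three estimates are positive.

## 3. ASYMPTOTIC DISTRIBUTION

We work under the null hypothesis of serial independence.

ASSUMPTION A.1: *The $X_t$ are i.i.d. Their density $g$ is bounded away from zero and twice continuously differentiable on $\mathbb I$.*

HW also require $g''$ to be Lipschitz, which we do not need. Below, $X,X'$ are independent with density $g$, and $Z,Z'$ are independent with density $g(x)g(y)$. Points of $\mathbb I^2$ are written $z=(x,y)$ and $z'=(x',y')$.

### 3.1. *The Jackknife Kernel*

Let $k$ be a symmetric bounded probability density that vanishes outside $[-1,1]$. For $b\in[0,1]$, put

$$
\omega_l(b)=\int_{-b}^1u^lk(u)\,du,\qquad e(b)=\frac{\omega_1(b)}{\omega_0(b)},\qquad \alpha=2-b.
$$

HW use the jackknife kernel of Rice (1984), also discussed by Jones (1993):

$$
k_b(u)=(1+r)\frac{k(u)}{\omega_0(b)}-\frac r\alpha\,\frac{k(u/\alpha)}{\omega_0(b/\alpha)},\qquad r=\frac{e(b)}{\alpha e(b/\alpha)-e(b)}.
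$$

We take $r=0$ when $e(b)=0$, so that $k_1=k$. Then

$$
K_h(x,y)=\frac1h\,k_{b(x)}\Big(\frac{x-y}h\Big),\qquad b(x)=\min\Big\{\frac xh,\frac{1-x}h,1\Big\}.
$$

ASSUMPTION A.2: *The kernel $k$ is as above, and $\sup_{b,u}|k_b(u)|<\infty$.*

The bound holds whenever $k$ is Lipschitz on $\mathbb R$ or nonincreasing on $[0,1]$; see the end of Appendix B. In particular, it holds for the quartic kernel.

The function $k_b$ is even and vanishes outside $[-2,2]$. By construction, $\int_{-b}^2k_b(u)\,du=1$ and $\int_{-b}^2uk_b(u)\,du=0$. Hence, for $h\le1/3$ and all $x\in\mathbb I$,

$$
|K_h(x,y)|\le\frac Ch\mathbb 1(|x-y|\le2h),\qquad\int_0^1K_h(x,y)\,dy=1,\qquad\int_0^1(y-x)K_h(x,y)\,dy=0.\tag{3.1}
$$

Taylor's formula now gives $\bar g(x)\equiv EK_h(x,X)=g(x)+O(h^2)$ uniformly on $\mathbb I$.

### 3.2. *The Idea of the Proof*

Three choices keep the proof short. The first is to divide the kernel by its own mean. For small $h$, define

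$$
L(x,y)=\frac{K_h(x,y)}{\bar g(x)},\qquad\beta(y)=EL(X,y)-1.\tag{3.2}
$$

Replacing $K_h$ by $L$ leaves every ratio in (2.1) unchanged, and $EL(x,X)=1$ exactly. There are therefore no bias terms to track. Note that $\beta$ is bounded and $E\beta(X)=0$.

The second is to ignore the order of time. All that matters is that $Z_{jt}$ shares an observation with only two other pairs at the same lag, however large $j$ is. A single counting rule then controls the remainder and identifies the limit.

The third is to compute moments of all orders together. A spanning-forest bound shows that only pairings contribute. This gives normality and independence across lags in one step.

The boundary term arises in the linear part of the expansion. Write $\beta_t=\beta(X_t)$. After averaging over the evaluation point, the pair $Z_{jt}$ contributes $(1+\beta_t)(1+\beta_{t-j})-1$ to the joint term. Subtracting the two marginal contributions leaves

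$$
B_n(j)=\sum_{t=j+1}^n\beta_t\beta_{t-j}+\sum_{t=1}^nw_t\beta_t,\qquad w_t=\frac{2j}n-\mathbb 1(t\le j)-\mathbb 1(t>n-j).\tag{3.3}
$$

For $2j\le n$, we have $\sum_tw_t^2=2j(1-2j/n)$.

### 3.3. *Asymptotic Normality*

Let $*$ denote convolution. Put $d_n=(A_n-1)^2$, where

$$
A_n=\int_{\mathbb I^2}K_h^2(x,y)\,dx\,dy=(h^{-1}-2)\int_{-1}^1k^2(u)\,du+2\int_0^1\!\!\int_{-2}^bk_b^2(u)\,du\,db,\tag{3.4}
$$

and put

$$
\sigma^2=2\int_{-2}^2\!\int_{-2}^2\big[2k(u)k(u')-(k*k)(u)\,(k*k)(u')\big]^2\,du\,du'.\tag{3.5}
$$

These are HW's constants, except that HW print $-1$ for the lower limit $-2$ in (3.4) and integrate over $[-1,1]^2$ in (3.5). The wider ranges are needed because $k_b$ and $k*k$ generally extend beyond $[-1,1]$.

THEOREM 3.1: *Let Assumptions A.1 and A.2 hold, with $h\to0$ and $nh^4\to\infty$.*

(a) *For any lag $j=o(n)$,*

$$
2h\big[n_j\hat{\mathcal I}_n(j)-B_n(j)\big]+hd_n\xrightarrow{d}\mathrm N(0,\sigma^2).
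$$

(b) *For fixed $p$ and distinct lags $j_1,\dots,j_p$, each $o(n)$, the vector of these statistics converges in distribution to $\mathrm N(\mathbf 0,\sigma^2\mathbf I_p)$.*

HW assume $nh^4/\ln n\to\infty$ and $nh^7\to0$, and their part (b) concerns the lags $1,\dots,p$.

The term $B_n(j)$ depends on $g$. An observable version uses the known function

$$
\mu(y)=\int_0^1K_h(x,y)\,dx,
$$

which is the mass that an observation at $y$ gives to a density estimate. With $\mu_t=\mu(X_t)$ and $\bar\mu=n^{-1}\sum_{t=1}^n\mu_t$, define

$$
\tilde{\mathcal I}_n(j)=\hat{\mathcal I}_n(j)-\Big[\frac1{n_j}\sum_{t=j+1}^n\mu_t\mu_{t-j}-\bar\mu^2\Big].\tag{3.6}
$$

The bracket is the mass of the joint density estimate minus the product of the marginal masses, with no observation left out.

We also consider the *paired version* of (3.6). In it, the leave-one-out estimate $\hat g_t$ in (2.1) is computed from $X_{j+1},\dots,X_n$, and $\hat g_{t-j}$ from $X_1,\dots,X_{n-j}$. Correspondingly, $\bar\mu^2$ becomes the product of the averages of $\mu$ over these two subsamples.

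THEOREM 3.2: *Let the conditions of Theorem 3.1(b) hold, with $nh^7\to0$. Suppose either that $j_ih^6\to0$ for each $i$, or that the paired version is used. Then*

$$
\big(2hn_{j_i}\tilde{\mathcal I}_n(j_i)+hd_n\big)_{i=1}^p\xrightarrow{d}\mathrm N(\mathbf 0,\sigma^2\mathbf I_p).
$$

This has the form of HW's statement: the statistic is observable, and its centering and variance do not depend on $g$. The condition $jh^6\to0$ holds for all fixed lags. It holds for all $j=o(n)$ when $h\propto n^{-1/5}$ or $h\propto n^{-1/6}$.

## 4. NECESSITY OF THE BOUNDARY CORRECTION

Put $v_n=E\beta^2(X)$ and $V_n(j)=n_jv_n^2+2j(1-2j/n)v_n$.

THEOREM 4.1: *Under the conditions of Theorem 3.1(a), $v_n/h$ is bounded away from zero and infinity for large $n$, $h^2V_n(j)\to\infty$, and*

$$
\frac{2hn_j\hat{\mathcal I}_n(j)+hd_n}{2hV_n^{1/2}(j)}\xrightarrow{d}\mathrm N(0,1).
$$

*Consequently, there are no constants $a_n$ for which $2hn_j\hat{\mathcal I}_n(j)+a_n$ is tight.*

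HW's Theorem 3.1 therefore fails for every kernel satisfying Assumption A.2, whatever constants are used. Their centering differs from $hd_n$ by $O(1)$. Thus their one-sided test, used with a fixed normal critical value, has null rejection probability tending to $1/2$. Their numerical work uses bootstrap critical values, about which we make no claim.

The error is in HW's Lemma A.6. Its proof observes that $\mu(y)=1$ for each fixed $y\in(0,1)$ once $n$ is large, and then uses this equality at all sample points simultaneously. However, the number of observations within $3h$ of an endpoint is of order $nh$, and in that zone $\mu-1$ does not become small.

## 5. CONCLUSION

Under Assumptions A.1 and A.2, with $h\to0$, $nh^4\to\infty$, and $j=o(n)$, the entropy estimator is the sum of a constant, a boundary term, a degenerate $U$-statistic, and a negligible remainder. Elementary counting yields both this expansion and the normal limit of the $U$-statistic. The boundary term is the larger of the two random parts, and removing it restores the limit theory that HW proposed. Local alternatives and the bootstrap are not treated here.

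## APPENDIX A: PROOFS OF THEOREMS

PROOF OF THEOREM 3.1: We use three lemmas, which hold under the conditions of the theorem and are proved in Appendix B.

Call $\{t,t-j\}$ the *block* of $Z_{jt}$. When the lag is understood, write $Z_t$ for $Z_{jt}$, and write $s\perp t$ if the two blocks are disjoint, that is, if $s\notin\{t,t\pm j\}$. Define

$$
\varphi_1(z,z')=L(x,x')-1,\qquad\varphi_2(z,z')=L(x,x')L(y,y')-1.
$$

For either choice of $\varphi$, we have $E\varphi(z,Z)=0$, and we put

$$
\pi(z)=E\varphi(Z,z),\qquad\psi(z,z')=E[\varphi(Z,z)\varphi(Z,z')].
$$

LEMMA A.1: *Let $\varphi\in\{\varphi_1,\varphi_2\}$ and $T\subset J\subset\{1,\dots,n\}$, with $|T|\ge n/2$. Put $N=|J|$, $\theta=|T|/N$, and $\xi_t=(N-1)^{-1}\sum_{s\in J\setminus\{t\}}\varphi(Z_t,Z_s)$. Then $\max_{t\in T}|\xi_t|\xrightarrow{p}0$, and*

$$
2\sum_{t\in T}\ln(1+\xi_t)=2\theta\sum_{s\in J}\pi(Z_s)-\theta E\varphi^2(Z,Z')+Q+o_P(h^{-1}),
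$$

*where*

$$
Q=\frac1N\sum_{s,t\in J,\ s\perp t}\Big\{2\cdot\mathbb 1(t\in T)\big[\varphi(Z_t,Z_s)-\pi(Z_s)\big]-\theta\psi(Z_t,Z_s)\Big\}.
$$

When $\varphi=\varphi_2$ and $T=J$, symmetrizing the summand of $Q$ gives

$$
H(z,z')=L(x,x')L(y,y')+L(x',x)L(y',y)-M(x,x')M(y,y')-1,\tag{A1}
$$

where $M(x,x')=E[L(X,x)L(X,x')]$. This follows from $\psi(z,z')=M(x,x')M(y,y')-\pi(z)-\pi(z')-1$. The function $H$ is symmetric, and $EH(z,Z)=0$.

LEMMA A.2: *We have $\Lambda\equiv EL^2(X,X')=A_n+O(h)$ and $2h^2EH^2(Z,Z')\to\sigma^2$.*

LEMMA A.3: *Put $U(j)=hn_j^{-1}\sum_{j<s,t\le n,\ s\perp t}H(Z_{jt},Z_{js})$. Then $(U(j_1),\dots,U(j_p))\xrightarrow{d}\mathrm N(\mathbf 0,\sigma^2\mathbf I_p)$.*

Apply Lemma A.1 three times. The choice $\varphi_2$ with $T=J=\{j+1,\dots,n\}$ gives $1+\xi_t=\hat f_{jt}/[\bar g(X_t)\bar g(X_{t-j})]$. In this case

$$
\pi(z)=\beta(x)+\beta(y)+\beta(x)\beta(y),\qquad E\varphi_2^2=\Lambda^2-1,\qquad Q=U(j)/h.
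$$

The choice $\varphi_1$ with $J=\{1,\dots,n\}$ gives $1+\xi_t=\hat g_t/\bar g(X_t)$. We use it with $T=\{j+1,\dots,n\}$ and with $T=\{1,\dots,n-j\}$. In both cases $\pi(z)=\beta(x)$, $E\varphi_1^2=\Lambda-1$, and $\theta=n_j/n$. Each summand of $Q$ now depends only on $(X_t,X_s)$, has mean zero in either variable, and has second moment $O(h^{-1})$. Summands with different sets $\{s,t\}$ are orthogonal, so $Q=O_P(h^{-1/2})$.

With probability tending to one, all the estimates are positive, so that $S_n(j)=\{j+1,\dots,n\}$. Subtract the two marginal expansions from the joint one. The factors $\bar g$ cancel, and we obtain

$$
2n_j\hat{\mathcal I}_n(j)=2B_n(j)-(\Lambda^2-1)+2\frac{n_j}n(\Lambda-1)+\frac{U(j)}h+o_P(h^{-1}).
$$

The constant equals $-(\Lambda-1)^2-2(j/n)(\Lambda-1)$. By Lemma A.2, $A_n=O(h^{-1})$, and $j=o(n)$, this is $-d_n+o(h^{-1})$. Hence

$$
2h\big[n_j\hat{\mathcal I}_n(j)-B_n(j)\big]+hd_n=U(j)+o_P(1),\tag{A2}
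$$

and Lemma A.3 gives both parts. *Q.E.D.*

PROOF OF THEOREM 3.2: By (3.1) and $\bar g=g+O(h^2)$, the function $\mu$ is bounded and

$$
\beta=\mu-1+O(h^2)\ \text{ uniformly on }\mathbb I,\qquad\mu=1\ \text{ on }[3h,1-3h].\tag{A3}
$$

In particular, $v_n=O(h)$. Put $\nu=E\mu(X)=1+O(h^2)$ and $\gamma_t=\mu_t-\nu$, and let $\bar\gamma$ be the sample mean of the $\gamma_t$. Then $n_j$ times the bracket in (3.6), minus $B_n(j)$, equals

$$
\sum_{t=j+1}^n(\gamma_t\gamma_{t-j}-\beta_t\beta_{t-j})+\sum_{t=1}^nw_t(\nu\gamma_t-\beta_t)-n_j\bar\gamma^2.\tag{A4}
$$

Both $\gamma_t-\beta_t$ and $\nu\gamma_t-\beta_t$ are uniformly $O(h^2)$. Each sum has centered orthogonal terms, so the two sums have variances $O(nh^5)$ and $O(jh^4)$. The last term is $O_P(1)$. Thus (A4) is $o_P(h^{-1})$ when $nh^7\to0$ and $jh^6\to0$, and Theorem 3.1 applies.

For the paired version, take $J=T$ in the two marginal applications of Lemma A.1. This gives (A2) with the sum involving $w_t$ deleted from $B_n(j)$. The second sum in (A4) also disappears. The last term becomes $n_j$ times the product of two subsample means of the $\gamma_t$, which is again $O_P(1)$. *Q.E.D.*

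PROOF OF THEOREM 4.1: We have just seen that $v_n=O(h)$. For the lower bound, let $\rho(y)=y(1-y)$. By (3.1),

$$
\int_0^1K_h(x,y)\rho(y)\,dy=\rho(x)-\int_0^1(y-x)^2K_h(x,y)\,dy.
$$

Integrating over $x$ gives

$$
\int_0^1[\mu(y)-1]\rho(y)\,dy=-h^2\int_{-1}^1u^2k(u)\,du+O(h^3).
$$

The function $\mu-1$ vanishes except within $3h$ of the endpoints, and the integral of $\rho^2$ over that set is at most $18h^3$. Since $\int u^2k(u)\,du>0$, the Cauchy–Schwarz inequality yields $\int_0^1(\mu-1)^2\ge h/C$ for large $n$. By (A3) and the lower bound on $g$, also $v_n\ge h/C$.

All terms in (3.3) are centered and orthogonal, so $\operatorname{var}B_n(j)=V_n(j)\ge nh^2/C$. Hence $h^2V_n(j)\to\infty$ and $n/V_n^2(j)\to0$.

We now use a special case of Janson (1988, Theorem 2). Consider $n$ uniformly bounded variables indexed by the vertices of a graph of uniformly bounded degree, such that disjoint vertex sets with no edge between them index independent families. If the variance $V$ of their sum satisfies $n/V^2\to0$, then the standardized sum converges in distribution to $\mathrm N(0,1)$.

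Apply this to the variables $\mathbb 1(t>j)\beta_t\beta_{t-j}+w_t\beta_t$, joining $t$ to $t\pm j$. It gives $B_n(j)/V_n^{1/2}(j)\xrightarrow{d}\mathrm N(0,1)$, and the stated limit follows from (A2). The limit law is continuous and $h^2V_n(j)\to\infty$. Therefore the probability that $2hn_j\hat{\mathcal I}_n(j)$ lies in an interval of given length tends to zero, uniformly in the position of the interval. *Q.E.D.*

## APPENDIX B: PROOFS OF TECHNICAL LEMMAS

We begin with one bound and one count.

*The bound.* Put $\kappa(x,x')=1+h^{-1}\mathbb 1(|x-x'|\le4h)$. By (3.1), $L$ and $M$ are $O(h^{-1})$ and vanish when their arguments differ by more than $4h$. So each $F\in\{\varphi,\psi,H\}$ satisfies $|F(z,z')|\le C\kappa(x,x')\kappa(y,y')$. Since $E\kappa(x,X)\le C$ for all $x$,

$$
|F|\le Ch^{-2},\qquad E|F(z,Z)|+E|F(Z,z)|\le C,\qquad E|F(Z_t,Z_s)|\le C\quad(s\ne t).\tag{B1}
$$

The last bound holds even when the blocks overlap: integrate first over $X_{\max(s,t)}$, which occurs in only one factor $\kappa$. Similarly, integrating $|F|$ against $g$ in any one of its four scalar arguments leaves at most $C/h$.

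*The count.* Consider a list of blocks $\{t,t-j\}$ of fixed length, with repetitions allowed, where $1\le t\le n$ and $j\in\{j_1,\dots,j_p\}$. Join two entries when they intersect, and call the connected components *clusters*. Call an entry *isolated* if it is alone in its cluster. Different clusters involve independent observations. A block meets at most $4p$ blocks, so one entry of a cluster determines the others up to $O(1)$ choices. Hence

$$
\text{the number of lists with }c\text{ clusters is }O(n^c).\tag{B2}
$$

PROOF OF LEMMA A.1: Throughout, $t$ ranges over $T$, and $s,\tau$ range over $J$.

*Step 1: The logarithm.* Put $\eta_t=N^{-1}\sum_{s\perp t}\varphi(Z_t,Z_s)$. Then

$$
\xi_t-\eta_t=N^{-1}\Big[\xi_t+\sum_{s=t\pm j}\varphi(Z_t,Z_s)\Big].
$$

By (B1), $|\xi_t-\eta_t|\le C/(nh^2)\to0$ and $E|\xi_t-\eta_t|\le C/n$.

Given $Z_t$, the variables $\varphi(Z_t,Z_s)$ with $s\perp t$ are centered, with second moments $O(h^{-2})$ and fourth moments $O(h^{-6})$. Splitting them by the parity of $\lfloor s/j\rfloor$ produces two sums, each with conditionally independent terms. Therefore

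$$
E\eta_t^4\le Cn^{-4}(nh^{-6}+n^2h^{-4})\le C(nh^2)^{-2}.
$$

It follows that $\sum_tE\eta_t^4\le C/(nh^4)\to0$, so $\max_t|\eta_t|$ and $\max_t|\xi_t|$ tend to zero in probability. It also follows that $\sum_tE|\eta_t|^3\le Cn(nh^2)^{-3/2}=o(h^{-1})$. For $|\xi|,|\eta|\le1/2$, we have $|\ln(1+\xi)-\eta+\eta^2/2|\le2|\xi-\eta|+|\eta|^3$. Thus

$$
2\sum_t\ln(1+\xi_t)=2\sum_t\eta_t-\sum_t\eta_t^2+o_P(h^{-1}).\tag{B3}
$$

*Step 2: The linear term.* The function $\pi$ is bounded, and for each $s$ there are $|T|+O(1)$ indices $t\perp s$. Hence

$$
\sum_t\eta_t=\theta\sum_s\pi(Z_s)+\frac1N\sum_t\sum_{s\perp t}\big[\varphi(Z_t,Z_s)-\pi(Z_s)\big]+O(1).\tag{B4}
$$

*Step 3: The quadratic term.* Put $\Delta_{ts\tau}=\varphi(Z_t,Z_s)\varphi(Z_t,Z_\tau)-\psi(Z_s,Z_\tau)$. Then

$$
\sum_t\eta_t^2=\frac1{N^2}\sum_t\sum_{s,\tau\perp t}\psi(Z_s,Z_\tau)+R,\qquad R=\frac1{N^2}\sum_t\sum_{s,\tau\perp t}\Delta_{ts\tau}.
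$$

As a function of three points of $\mathbb I^2$, $\Delta$ has mean zero in each argument. So $E[\Delta_{ts\tau}\Delta_{t's'\tau'}]=0$ if any of the six entries is isolated. Otherwise there are at most three clusters, which leaves $O(n^3)$ terms by (B2). By (B1), $|\Delta_{ts\tau}|\le Ch^{-4}$ and $E|\Delta_{ts\tau}|\le Ch^{-2}$. Therefore

$$
ER^2\le Cn^{-4}\,n^3\,h^{-6}=o(h^{-2}).
$$

In the remaining sum, each pair $(s,\tau)$ occurs $|T|+O(1)$ times. Since $N^{-2}\sum_{s,\tau}E|\psi(Z_s,Z_\tau)|=O(1)$, that sum equals $\theta N^{-1}\sum_{s,\tau}\psi(Z_s,Z_\tau)+O_P(1)$. The terms with $\tau=s\pm j$ contribute $O_P(1)$, by (B1). The contribution of the terms with $\tau=s$ has mean $\theta E\varphi^2(Z,Z')$ and variance $O(n^{-1}h^{-4})$. Thus

$$
\sum_t\eta_t^2=\theta E\varphi^2(Z,Z')+\frac\theta N\sum_{s\perp\tau}\psi(Z_s,Z_\tau)+o_P(h^{-1}).\tag{B5}
$$

Substituting (B4) and (B5) into (B3) proves the lemma. *Q.E.D.*

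PROOF OF LEMMA A.2: We have

$$
\Lambda=\int_0^1\frac{g(x)}{\bar g^2(x)}\int_0^1K_h^2(x,y)g(y)\,dy\,dx.
$$

For $x\in[h,1-h]$, the symmetry of $k^2$ shows that the outer integrand is $[1+O(h^2)]\int_0^1K_h^2(x,y)\,dy$. On the remaining set, which has length $2h$, the same holds with $O(h)$ in place of $O(h^2)$. Since $\int_0^1K_h^2(x,y)\,dy\le C/h$, we get $\Lambda=A_n+O(h)$.

Next, fix $x\in(0,1)$ and $u\in\mathbb R$. For small $h$ only the interior kernel is involved, and

$$
hL(x,x+hu)\to\frac{k(u)}{g(x)},\qquad hL(x+hu,x)\to\frac{k(u)}{g(x)},\qquad hM(x,x+hu)\to\frac{(k*k)(u)}{g(x)}.
$$

Substitute $x'=x+hu$ and $y'=y+hu'$ in the integral $h^2E[H(Z,Z')+1]^2$. The integrand becomes $[h^2(H+1)]^2g(x)g(x')g(y)g(y')$. It is bounded and vanishes unless $|u|,|u'|\le4$. By (A1), it converges to the integrand in (3.5). Bounded convergence gives the limit $\sigma^2/2$. Finally, $EH^2=E(H+1)^2-1$. *Q.E.D.*

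PROOF OF LEMMA A.3: Fix $m$ and choose $l_1,\dots,l_m$ from $j_1,\dots,j_p$, with repetitions allowed. Then

$$
E\prod_{i=1}^mU(l_i)=[1+o(1)]\Big(\frac hn\Big)^m\sum E\prod_{i=1}^mH(Z_{l_it_i},Z_{l_is_i}).\tag{B6}
$$

Each term corresponds to a list of $2m$ blocks, in which the two blocks of any one factor are disjoint. Form a multigraph whose vertices are the clusters and whose $i$th edge joins the clusters containing the two blocks of the $i$th factor. Loops are allowed. Let it have $c$ vertices and $q$ connected components.

Since $EH(z,Z)=0$, we may discard every list with an isolated entry. Then $c\le m$. Also $q\le m/2$, because a component with only one edge would consist of two disjoint blocks, both isolated.

Choose a spanning forest, which has $c-q$ edges. Bound each of the other $m-c+q$ factors by $Ch^{-2}$. Then integrate the absolute values of the remaining factors, removing one leaf cluster at a time. By (B1), each removal costs at most a constant factor. By (B2), the lists with given $c$ and $q$ therefore contribute to (B6) at most

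$$
C\Big(\frac hn\Big)^mn^c\,h^{-2(m-c+q)}=C\,(nh^2)^{c-m}\,h^{m-2q}.
$$

This tends to zero unless $c=m$ and $q=m/2$. In particular, moments of odd order tend to zero.

Suppose that $c=m$ and $q=m/2$. Every cluster then has two entries, and every component consists of two edges joining the same two clusters. The expectation is a product over components, and each component contributes $O(h^{-2})$. If the two blocks in some cluster differ, then some observation occurs in just one entry of the list. Integrating it first improves the bound for that component to $O(h^{-1})$. Such lists contribute $O(h)$ to (B6) in total.

In the lists that remain, the factors are matched in pairs $\{i,i'\}$ with $l_i=l_{i'}$ and $\{s_i,t_i\}=\{s_{i'},t_{i'}\}$, and different pairs use disjoint blocks. Each such pairing of $\{1,\dots,m\}$ arises from $[1+o(1)](2n^2)^{m/2}$ lists, and each list has expectation $[EH^2(Z,Z')]^{m/2}$. By Lemma A.2, (B6) converges to $\sigma^m$ times the number of pairings that match only equal lags.

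This is the corresponding mixed moment of $\mathrm N(\mathbf 0,\sigma^2\mathbf I_p)$. Convergence of all mixed moments to those of a normal vector implies convergence in distribution (Billingsley (1995, Sections 29 and 30)). *Q.E.D.*

REMARK ON ASSUMPTION A.2: By symmetry, $\omega_1(b)=\int_b^1uk(u)\,du$. So $e$ is nonincreasing, and $0\le r\le1/(1-b)$. Also $\omega_0\ge1/2$.

If $k$ is Lipschitz on $\mathbb R$, then $k(u)/\omega_0(b)$ and $k(u/\alpha)/[\alpha\omega_0(b/\alpha)]$ differ by $O(1-b)$ uniformly in $u$, so the $k_b$ are uniformly bounded. If $k$ is nonincreasing on $[0,1]$ and $b\ge1/2$, then

$$
\omega_1(b/\alpha)-\omega_1(b)\ge(b/\alpha)^2(1-b)k(b)\ge\omega_1(b)/9.
$$

Thus $r\le9$ for all $b$, and the same conclusion follows.

To see that some restriction is needed, put $\epsilon_i=100^{-i}$. Let $k$ be constant on the union of $\{|u|\le1/2\}$ and the sets $\{\epsilon_i\le1-|u|\le2\epsilon_i\}$, $i\ge1$, and zero elsewhere. If $2\epsilon_i<1-b<4\epsilon_i$, then $e(b/\alpha)=e(b)>0$, so $r=1/(1-b)$. Integrating over $-\alpha/2<u<-1/2$ alone gives

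$$
\int_{-1}^bk_b^2(u)\,du\ge\frac{k^2(0)}{8(1-b)}.
$$

The integral over these values of $b$ diverges. HW's centering constant is therefore infinite for this symmetric bounded density.

## REFERENCES

AZADKIA, M., AND H. DETTE (2026): "Kernel Estimation of Chatterjee's Dependence Coefficient," arXiv:2602.14206.

BILLINGSLEY, P. (1995): *Probability and Measure* (Third Ed.). New York: Wiley.

DÖRING, H., S. JANSEN, AND K. SCHUBERT (2022): "The Method of Cumulants for the Normal Approximation," *Probability Surveys*, 19, 185–270.

GRANGER, C. W. J., AND J. L. LIN (1994): "Using the Mutual Information Coefficient to Identify Lags in Nonlinear Models," *Journal of Time Series Analysis*, 15, 371–384.

HALL, P. (1984): "Central Limit Theorem for Integrated Square Error of Multivariate Nonparametric Density Estimators," *Journal of Multivariate Analysis*, 14, 1–16.

HONG, Y., AND H. WHITE (2005): "Asymptotic Distribution Theory for Nonparametric Entropy Measures of Serial Dependence," *Econometrica*, 73, 837–901.

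JAMMALAMADAKA, S. R., AND S. JANSON (1986): "Limit Theorems for a Triangular Scheme of $U$-Statistics with Applications to Inter-Point Distances," *The Annals of Probability*, 14, 1347–1358.

JANSON, S. (1988): "Normal Convergence by Higher Semiinvariants with Applications to Sums of Dependent Random Variables and Random Graphs," *The Annals of Probability*, 16, 305–312.

JONES, M. C. (1993): "Simple Boundary Correction for Kernel Density Estimation," *Statistics and Computing*, 3, 135–146.

LIU, W. (2026): "Normal Approximation for U-Statistics with Cross-Sectional Dependence," *Journal of Econometrics*, 258, 106325.

RICE, J. (1984): "Boundary Modification for Kernel Regression," *Communications in Statistics*, Ser. A, 13, 893–900.

ROBINSON, P. M. (1991): "Consistent Nonparametric Entropy-Based Testing," *Review of Economic Studies*, 58, 437–453.
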